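\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ev}{\operatorname{ev}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Surface Networks and the Euler Characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Surface Networks alternate a local discrete Laplace or Dirac operator with pointwise nonlinearities. The reason for building them from differential operators is that their features should then depend on the surface, and not on the mesh that represents it. We ask whether any choice of local operator and of quasi-uniform meshes delivers this property.

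The answer is topological. A closed surface carries a self-adjoint discrete Laplacian of bounded stencil radius for which networks of every depth converge under refinement if and only if it is a torus or a Klein bottle. The same criterion holds for Dirac operators, and for Laplacians with nonnegative weights. On every other surface convergence fails at a depth polynomial in the stencil radius, for every smooth non-affine activation.

The proof has two parts. We show that convergence of deep networks forces the mesh to crystallize: near every point it must approach a finite union of lattices. We then show that such a mesh makes the tangent bundle flat, even when the lattices are incommensurable, and conclude with Milnor's inequality.
\end{abstract}

\section{Introduction}

A triangle mesh is one of many descriptions of the same shape, and a learned representation should not depend on which one is supplied. Kostrikov, Jiang, Panozzo, Zorin and Bruna \cite{sn} proposed to obtain this invariance from differential geometry. Each layer of their \emph{Surface Networks} applies a discrete Laplace or Dirac operator, mixes the channels, and applies a pointwise nonlinearity. The operator is sparse, so a layer is cheap. It also has a continuous counterpart, so the network has a candidate limit as the mesh is refined.

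The principle put forward in \cite{sn} is that a network inherits the consistency of its operator. Their Theorem 4.2 gives a bound of this kind for the Laplacian, conditional on the smoothness of all intermediate feature maps. They leave open how to control this smoothness, and whether Dirac networks behave in the same way. The difficulty is that on a mesh of spacing $h$ the error of one layer varies from vertex to vertex, and the next layer can multiply it by $h^{-2}$. It is natural to expect that a better operator or a better mesh removes the difficulty. Indeed, \cite{sn} closes by suggesting that the operator be learned.

We show that on most surfaces no local self-adjoint operator removes it, on any quasi-uniform mesh. Our contributions are the following:
\begin{itemize}
\item We prove that local Laplace and Dirac networks can be made stable to discretization at every depth exactly on the surfaces of Euler characteristic zero.
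\item We prove that on any surface, stability forces the mesh to be asymptotically crystalline around every point. No ellipticity or sign condition on a self-adjoint operator is needed.
\item We show that the hypotheses are needed. The obstruction disappears if the stencil grows with the depth, or if one gives up both self-adjointness and nonnegative weights.
\end{itemize}

\section{Related Work}

The cotangent Laplacian converges weakly \cite{hpw} but in general not pointwise \cite{hpw,xu}. Pointwise convergence can be recovered with wider stencils \cite{bsw}. For recent convergence results on linear Hodge--Dirac and Hodge--Laplace problems, see \cite{wasserman}. The closest result in spirit to ours is the ``no free lunch'' theorem of \cite{nfl}: on certain meshes, no one-ring Laplacian is at once symmetric, linearly precise and positively weighted. That theorem concerns one application of the operator on an unfavorable mesh. Ours concerns repeated application on the best possible mesh, with any fixed stencil radius.

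Convergence theorems for graph and manifold networks typically use bounded spectral filters \cite{levie,tandon}, and DiffusionNet \cite{sharp} relies on the heat operator. Such filters are not local at the scale of the mesh. Local differential layers are shown to converge on regular Euclidean grids in \cite{liu}. On the negative side, \cite{koke} shows that standard graph networks are discontinuous under coarsening, and \cite{maierhofer} exhibits the dependence of a normalized graph convolution on the triangulation. These results concern particular propagation rules, and do not exclude a better local rule.

Several ingredients of our proofs have classical sources. Extracting monomials from an activation is standard in approximation theory \cite{pinkus}. Our refinement of vertex types follows Weisfeiler and Leman \cite{wl} and the local criterion for crystals of \cite{ddsg}. In one variable, a divided difference operator that preserves polynomials is known to constrain its grid \cite{magnus}. Graphs that are locally a square grid give rise to flat surfaces \cite{be}. Here no such combinatorial structure is given, and several lattices may be interlaced. We handle them with a rational bivector resembling the $J$-invariant of \cite{ks}. Finally, our wide-stencil construction starts from a positive quadrature rule, as is usual for summation-by-parts operators \cite{hicken}.

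\section{Surface Networks}

Let $S\subset\R^n$ be a smooth closed connected surface, with Laplace--Beltrami operator $\Delta=\operatorname{div}\nabla$, Euler characteristic $\chi(S)$ and coordinate functions $\xx=(\xx_1,\dots,\xx_n)$. Distances are Euclidean. The spacing $h$ runs through a sequence tending to $0$, and all estimates are for small $h$. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $h$ or on the position in $S$.

A \emph{mesh family} consists of sets $V_h\subset S$ whose points are at least $h$ apart, and such that every point of $S$ is within $\kappa h$ of $V_h$, for a fixed $\kappa\ge1$. Edges and faces enter only through the operator.

\subsection{Laplacian Surface Networks}

A \emph{scheme of radius} $r\ge1$ is a mesh family together with operators
\begin{equation}\label{scheme}
Lu(v)=L_hu(v)=\frac1{m_v}\sum_{w\in V_h}\omega_{vw}\,(u(w)-u(v)),
\end{equation}
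where $m_v\asymp h^2$, $|\omega_{vw}|\lesssim1$, and $\omega_{vw}=0$ for $|v-w|>rh$. The masses and weights may depend on the whole mesh in any way. Norms $\|\cdot\|_p$ and inner products are taken with the masses $m_v$. The scheme is
\begin{itemize}
\item \emph{consistent} if $\|L f-\Delta f\|_\infty\to0$ for all $f\in C^\infty(S)$;
\item \emph{symmetric} if $\omega_{vw}=\omega_{wv}$, that is, if $L$ is self-adjoint;
\item \emph{positive} if $\omega_{vw}\ge0$;
\item \emph{elliptic} if it is symmetric and
$\Ec(u):=-\langle Lu,u\rangle\gtrsim\Gc(u):=\sum_{|v-w|\le3\kappa h}(u(v)-u(w))^2$.
\end{itemize}
Symmetry and positivity are two of the structural properties studied in \cite{nfl}. Two vertices at distance $O(h)$ are joined by $O(1)$ steps of length at most $3\kappa h$, so $\Gc$ controls all local differences.

Fix an activation $\rho\in C^\infty(\R)$ that is not affine. A network with $K$ layers maps $x=x^0$ to $\Phi_h(x)=z^K$, where
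\begin{equation}\label{net}
z^{k+1}=A_kLx^k+B_kx^k+b_k,\qquad x^{k+1}=\rho(z^{k+1}).
\end{equation}
The widths and the parameters are arbitrary, but independent of $h$. This is the model of \cite{sn}, with biases and a linear output. Replacing $L$ by $\Delta$ gives the continuous network $\Phi$. Smooth activations are the favorable case: with a ReLU, $\Delta x^1$ need not be a function.

The scheme is \emph{stable at depth} $K$ if every network with at most $K$ layers satisfies
$$\|\Phi_h(x)-\Phi(x)\|_\infty\to0\quad\text{uniformly for $x$ in bounded subsets of } C^\infty(S;\R^d).$$
Here functions on $S$ are sampled at the vertices. Stability at depth $1$ implies consistency.

\subsection{Dirac Surface Networks}

For $S\subset\R^3$, let $D$ be the quaternionic Dirac operator of \cite{crane}. We use only that it is a first-order operator with smooth quaternion coefficients, that $D1=0$, and that $\operatorname{Re}D^*Df=-\Delta f$ for real $f$.

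A \emph{Dirac scheme of radius} $r$ consists of two mesh families $V_h$ and $F_h$ (vertices and face centers), masses $\asymp h^2$ on both, and matrices $D_h\in\mathbb H^{F_h\times V_h}$ with $D_h1=0$. The entries are $O(1/h)$ and vanish at distances greater than $rh$. With the adjoint $D_h^*=M_V^{-1}D_h^HM_F$, and with real channels grouped in fours, a layer is
$$\tilde z^{k+1}=C_kD_hx^k+E_ky^k+c_k,\quad y^{k+1}=\rho(\tilde z^{k+1}),\quad z^{k+1}=A_kD_h^*y^{k+1}+B_kx^k+b_k,\quad x^{k+1}=\rho(z^{k+1}).$$
We start from $y^0=0$, output $(\tilde z^K,z^K)$, and define stability as before.

\section{Stability of Surface Networks}

We answer two questions:
\begin{itemize}
\item Which surfaces carry a scheme that is stable at every depth? See Theorem \ref{main}.
\item What does stability require of the mesh? See Theorem \ref{cryst}.
\end{itemize}
In the statements of this section, $C$ is an absolute constant.

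\begin{theorem}\label{main}
The following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\chi(S)=0$, that is, $S$ is a torus or a Klein bottle.
\item Some symmetric scheme on $S$ is stable at every depth.
\item Some positive scheme on $S$ is stable at every depth.
\item (When $S\subset\R^3$.) Some Dirac scheme on $S$ is stable at every depth.
\end{enumerate}
Moreover, if $\chi(S)\ne0$, then no symmetric or Dirac scheme of radius $r$ is stable at depth $Cr^9$, and no elliptic or positive scheme of radius $r$ is stable at depth $Cr$.
\end{theorem}

The criterion does not involve the metric. Every embedded torus passes it, however curved, and the round sphere fails it.

The reason lies in the fine structure of the mesh. A \emph{blow-up} of a mesh family is a set $X\subset T_pS$ that is the local Hausdorff limit of $(V_h-p_h)/h$ along a subsequence, where $p_h\to p$ in $S$. Every sequence of points $p_h$ has a subsequence that yields a blow-up. An \emph{$r$-crystal} is a $1$-separated subset of a plane that is a nonempty disjoint union of cosets $z_i+\Lambda_i$, where each lattice $\Lambda_i$ has a basis of two vectors of length at most $2r$. Each coset meets the disc of radius $2r$ about the origin, so there are at most $(4r+1)^2$ of them.

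\begin{theorem}\label{cryst}
Every blow-up of the mesh family of a scheme of radius $r$ is an $r$-crystal, provided that the scheme is
\begin{enumerate}[label=(\alph*)]
\item symmetric and stable at depth $K=Cr^9$, or
\item elliptic and stable at depth $K=Cr$, or
\item positive and stable at depth $K=Cr$.
\end{enumerate}
In (a) and (b), stability can be replaced by consistency together with the bound
\begin{equation}\label{bdd}
\sup_{0\le t\le1}\|\Phi_h(t\xx)\|_2=O(1)\quad\text{for every network with at most $K$ layers.}
\end{equation}
\end{theorem}

\begin{theorem}\label{topo}
If, for some $r$, every blow-up of a mesh family on $S$ is an $r$-crystal, then $TS$ admits a flat connection and $\chi(S)=0$.
\end{theorem}

By (\ref{bdd}), the failure on other surfaces is not an artifact of the maximum norm. For every consistent symmetric scheme there is a fixed network whose outputs on scaled copies of the vertex coordinates are unbounded in $L^2$. This statement uses $\rho$ only near one point where $\rho'\rho''\neq0$, so it also covers the ELU activation used in \cite{sn}.

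Theorem \ref{topo} does not follow by counting irregular vertices. The lattices of a crystal can be incommensurable, as in $(\Z\times2\Z)\cup(\sqrt2\,\Z\times(2\Z+1))$, and a crystal can split into lattices in many ways. The proof extracts from all these splittings one rational structure on the tangent plane.

The next result shows how the obstruction can be avoided.

\begin{theorem}\label{exist}
Let $S$ be any closed surface.
\begin{enumerate}[label=(\alph*)]
\item For every mesh family and every integer $K\ge1$, some elliptic scheme of radius $C\kappa K$ on that family is stable at depth $K$, with error $O(h)$.
\item Some scheme on $S$, not required to be symmetric or positive, is stable at every depth.
\end{enumerate}
\end{theorem}

Part (a) shows that the depth $Cr$ for elliptic schemes in Theorem \ref{main} has the right order. The scheme in (b) cuts $S$ into patches that exchange no information, so it serves as a counterexample and not as a model. Finally, even on the torus, stability at every depth is fragile.

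\begin{corollary}\label{fragile}
Suppose that a mesh family carries a symmetric scheme that is stable at every depth. After one vertex is deleted from each $V_h$, it carries no such scheme, of any radius.
\end{corollary}

\section{Conclusions}

A deep network does not inherit the consistency of its operator. On a surface with $\chi\ne0$, a bounded stencil, self-adjointness and stability at every depth are incompatible, and neither remeshing nor learning the operator can reconcile them. One can instead widen the stencil with the depth, or use nonlocal filters.

Our results concern quasi-uniform meshes, an operator shared by all layers, and worst-case parameters. They do not say that a particular trained network diverges. We have not tried to optimize the exponent $9$. Its correct value, the case of graded meshes, and the analogue in higher dimensions remain open.

\appendix

\section{Theorem \ref{cryst}}\label{appcryst}

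\subsection{Preliminaries}

Define sets of $h$-dependent functions on $V_h$ by
$$\Pc_1=\{\xx_1,\dots,\xx_n\},\qquad \Pc_{k+1}=\{u,\ uu',\ Lu:\ u,u'\in\Pc_k\}.$$
Call $u$ \emph{tame} if $\|u\|_\infty=O(h^{-\gamma})$ for every $\gamma>0$. We use three lemmas, which are proved in Section \ref{lemmas}.

\begin{lemma}\label{tame}
Suppose that a scheme is stable at depth $K$, or that it is symmetric and consistent and satisfies (\ref{bdd}). Then every member of $\Pc_k$ with $k\le K-1$ is tame.
\end{lemma}

The second lemma is a Sobolev inequality for nonnegative functions that does not require ellipticity.

\begin{lemma}\label{sobolev}
Consider a symmetric consistent scheme. Let $\alpha,\theta\in(0,1)$ and $\lambda=h^\theta$. Then every $a\ge0$ on $V_h$ satisfies
$$\|a\|_\infty\lesssim h^{-\alpha}\left(\lambda^{-2}\|a\|_1+\lambda\|La\|_2\right).$$
\end{lemma}

\begin{lemma}\label{isolate}
Let $Y$ be the union of two $1$-separated subsets of a disc of radius $r\ge1$, and let $y_0\in Y$. Some polynomial of degree at most $d_0:=\lceil60r\rceil$ equals $1$ at $y_0$ and vanishes on the rest of $Y$.
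\end{lemma}

\paragraph{Local statistics.} Let $\ell=(\ell_{vw})$ be the matrix of $h^2L$, including its diagonal. For a multi-index $\alpha$ put
$$T_\alpha a(v)=\sum_w\ell_{vw}\Big(\frac{w-v}h\Big)^\alpha a(w).$$
We define \emph{statistics} and their \emph{cost} recursively. The constant $1$ has cost $0$. If $a$ and $a'$ have costs $d$ and $d'$, then $T_\alpha a$ has cost $d+|\alpha|+1$, and $aa'$ has cost $d+d'$. Every statistic is bounded uniformly in $h$. We have
$$T_\alpha a=h^{2-|\alpha|}\sum_{\beta\le\alpha}\binom\alpha\beta(-\xx)^{\alpha-\beta}L(\xx^\beta a).$$
By induction, a statistic of cost $d$ is therefore $h^{-j}$, for some $j\le d$, times a fixed linear combination of $1$ and members of $\Pc_{d+1}$.

Suppose that the scheme is symmetric and that the members of $\Pc_{5d+6}$ are tame. Let $a$ have cost at most $d$, let $u$ be $a$ or $\xx_ia$, and let $J=4(d+1)$. Then $\|L^Ju\|_2\lesssim h^{-d-1}$. The spectral theorem and H\"older's inequality give $\|Lu\|_2\le\|u\|_2^{1-1/J}\|L^Ju\|_2^{1/J}$, and hence
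\begin{equation}\label{interp}
\|La\|_2+\|L(\xx_ia)\|_2\lesssim h^{-1/4}.
\end{equation}
By Lemma \ref{tame}, depth $5d+7$ suffices for (\ref{interp}).

\paragraph{The limit operator.} Fix a blow-up $X\subset T_pS$. Along a further subsequence, the entries of $\ell$ and the numbers $m_v/h^2$ converge. We keep the notation $\ell_{vw}$ for the limits, where now $v,w\in X$. Each statistic converges to the same expression on $X$, with $w-v$ in place of $(w-v)/h$. Consistency on polynomials of degree at most $2$ gives
\begin{equation}\label{moments}
\sum_w\ell_{vw}=0,\qquad\sum_w\ell_{vw}(w-v)=0,\qquad\sum_w\ell_{vw}\,(\xi\cdot(w-v))^2=2|\xi|^2\quad(\xi\in T_pS).
\end{equation}
The \emph{stencil} at $v$ is the signed measure $\mu_v=\sum_w\ell_{vw}\delta_{w-v}$. Its support is $1$-separated, lies in the disc of radius $r$, and spans the plane. The set $N(v)=v+\supp\mu_v$ has at most $s=\lfloor(2r+1)^2\rfloor$ points. For a symmetric scheme, $w\in N(v)$ if and only if $v\in N(w)$. By Lemma \ref{isolate},
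\begin{equation}\label{determine}
\mu_v=\mu_w\quad\text{whenever}\quad T_\alpha1(v)=T_\alpha1(w)\text{ for all }|\alpha|\le d_0.
\end{equation}

\subsection{Proof of (a)}

Put $k=\lceil(32r^3+1)^2\rceil+2$ and $d=sk(d_0+1)=O(r^9)$. We need (\ref{interp}) for costs up to $2d+4$. Thus the proof uses only symmetry, consistency, and the tameness of $\Pc_{10d+26}$.

\emph{Step 1: statistics are harmonic.} Let $a$ have cost at most $d$. Since $m_v\asymp h^2$, (\ref{interp}) gives $\|\ell a\|_\infty\lesssim h\|La\|_2\to0$. Next consider
$$b=h\big(L(\xx_ia)-\xx_iLa\big),$$
which is $T_\alpha a$ for a multi-index with $|\alpha|=1$. By (\ref{interp}), $\|b^2\|_1\lesssim h^{3/2}$. Since $b^2$ is itself a statistic, also $\|L(b^2)\|_2\lesssim h^{-1/4}$. Lemma \ref{sobolev} with $\lambda=h^{1/2}$ yields
$$\|b\|_\infty^2\lesssim h^{-1/8}(h^{1/2}+h^{1/4})\to0.$$
Hence, at every $v\in X$,
\begin{equation}\label{harm}
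\sum_w\ell_{vw}a(w)=0,\qquad\sum_w\ell_{vw}a(w)(w-v)=0.
\end{equation}

\emph{Step 2: types.} Define equivalence relations on $X$ as follows. All points are related by $\equiv_0$. We set $v\equiv_{j+1}w$ if $\mu_v=\mu_w$ and $v+e\equiv_jw+e$ for all $e\in\supp\mu_v$. Each relation refines the previous one. If two consecutive relations agree, then so do all later ones.

Let $W_v(e_1,\dots,e_j)$ be the product of the entries of $\ell$ along the walk from $v$ with steps $e_1,\dots,e_j$, and zero if the walk leaves $X$. Then $v\equiv_kw$ exactly when $W_v=W_w$ on all sequences of length at most $k$. The statistics
\begin{equation}\label{walk}
T_{\alpha_1}\cdots T_{\alpha_j}1(v)=\sum_{e_1,\dots,e_j}W_v(e_1,\dots,e_j)\,e_1^{\alpha_1}\cdots e_j^{\alpha_j},\qquad j\le k,\quad|\alpha_i|\le d_0,
\end{equation}
are therefore constant on $\equiv_k$-classes.

They also separate these classes. Indeed, let $(e_1,\dots,e_j)$ be a shortest sequence on which $W_v\ne W_w$. Its proper prefixes have equal nonzero weights from $v$ and from $w$. By Lemma \ref{isolate}, choose $P_i$ isolating $e_i$ in the union of the supports of the two stencils reached after $i-1$ steps. Replacing the monomials in (\ref{walk}) by $P_1,\dots,P_j$ gives a combination of these statistics with the values $W_v(e_1,\dots,e_j)$ at $v$ and $W_w(e_1,\dots,e_j)$ at $w$.

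\emph{Step 3: types repeat.} Fix $v\in X$. On $N(v)$, the indicator of an $\equiv_k$-class $Y$ that meets $N(v)$ is a product of at most $s-1$ affine functions of the statistics (\ref{walk}). It is thus a combination of statistics of cost at most $d$. By (\ref{harm}), $\sum_{w\in Y}\ell_{vw}f(w)=0$ for every affine $f$. Choose $w_Y\in Y\cap N(v)$ for each such class. Then (\ref{moments}) becomes
$$2|\xi|^2=\sum_Y\sum_{w\in Y}\ell_{vw}\,(\xi\cdot(w-w_Y))^2.$$
So the differences $e=w'-w$, with $w,w'\in N(v)$ and $w\equiv_kw'$, span the plane. For such a pair we have $v-w\in\supp\mu_w=\supp\mu_{w'}$. Hence $v+e\in N(w')$ and $v+e\equiv_{k-1}v$. Exchanging $w$ and $w'$ gives the same for $-e$. We have proved:
\begin{quote}
$(*)$ For each $v\in X$ there are independent vectors $e_1,e_2$ of length at most $2r$ such that the points $v\pm e_i$ are reached from $v$ by two-step walks of nonzero weight, and $v\pm e_i\equiv_{k-1}v$.
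\end{quote}

\emph{Step 4: there are few types.} We first bound $\delta=|\det(e_1,e_2)|$ from below. If $z\equiv_jv$ with $2\le j\le k-1$, then following the two steps of $(*)$ from $z$ gives $z+e_i\equiv_{j-2}v$. Let $M=\lceil16r\rceil$, so that $4M\le k-1$. By induction, $X$ contains the $(M+1)^2$ points $v+ae_1+be_2$ with integers $0\le a,b\le M$. The open discs of radius $1/2$ about them are disjoint. They lie in the $1/2$-neighborhood of a parallelogram of area $M^2\delta$ and perimeter at most $8Mr$. Thus
$$(M+1)^2\pi/4\le M^2\delta+4Mr+\pi/4,$$
which gives $\delta>1/2$.

Now let $Y$ be an $\equiv_{k-1}$-class, and let $v$ be a point of $Y$ nearest to the origin. Suppose $v\neq0$. From $|v\pm e_i|\ge|v|$, the component of $e_i$ along $v$ is at most $2r^2/|v|$ in absolute value. Hence $1/2<\delta\le8r^3/|v|$. So every class meets the disc of radius $16r^3$, and there are at most $(32r^3+1)^2\le k-2$ classes.

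\emph{Step 5: periodicity.} Among the $k$ nested relations $\equiv_0,\dots,\equiv_{k-1}$, two consecutive ones must now agree. So $v+e_i\equiv_jv$ for all $j$. Translation by $e_i$ therefore maps the connected component of $v$, in the graph of nonzero entries of $\ell$, onto that of $v+e_i$. By $(*)$ these are the same component. Each component is thus a disjoint union of cosets of a lattice $\Z e_1+\Z e_2$, and $X$ is an $r$-crystal. $\square$

\subsection{Proof of (b)}

Let $a=T_\alpha1$ with $|\alpha|\le d_0$. Depth $Cr$ suffices for (\ref{interp}). For any function $\eta$, expanding the squares gives
$$\Ec(\eta a)=-\langle La,\eta^2a\rangle+\frac12\sum_{v,w}\omega_{vw}\,a(v)a(w)\,(\eta(v)-\eta(w))^2.$$
Let $\eta$ equal $1$ on $B(p_h,h^{3/4})$, vanish outside $B(p_h,h^{1/2})$, and be affine in $\log|\cdot-p_h|$ in between. The first term is $O(h^{-1/4}h^{1/2})$. The second is $O(1/\log(1/h))$, because each of the $O(\log(1/h))$ dyadic annuli contributes $O(1/\log^2(1/h))$. Ellipticity gives $\Gc(\eta a)\to0$, so $a$ is constant on $X$.

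By (\ref{determine}), all stencils equal one measure $\mu$. Its support is symmetric about $0$ and spans the plane, and $X+e\subset X$ for $e\in\supp\mu$. So $X$ is invariant under the lattice generated by two independent vectors of $\supp\mu$. $\square$

\subsection{Proof of (c)}

For a statistic $a$ of cost $d\le2d_0+2$, Lemma \ref{tame} gives $\|\ell^{d+1}a\|_\infty\lesssim h^{2d+2}h^{-d-1}\to0$. On $X$, the function $e^{t\ell}a$ is therefore a polynomial in $t$. It is bounded for $t\ge0$, because $\ell$ generates a Markov semigroup. Hence $\ell a=0$. Applying this to $a=T_\alpha1$ and to its square, for $|\alpha|\le d_0$, gives
$$\sum_w\ell_{vw}(a(w)-a(v))^2=0.$$
By positivity and (\ref{determine}), $\mu_w=\mu_v$ for $w\in N(v)$. So $X$ contains $v+\Lambda_v$, where $\Lambda_v$ is the semigroup generated by $\supp\mu_v$, and the stencil is constant on this set.

By (\ref{moments}), the points $\sum_{e\ne0}\lfloor j\mu_v(\{e\})\rfloor e$, for $j=1,2,\dots$, stay bounded. As $X$ is separated, one value occurs infinitely often. Subtracting two distant occurrences writes $0$ as a combination of all nonzero $e\in\supp\mu_v$ with positive integer coefficients. Thus $\Lambda_v$ is a group. Two of the cosets $v+\Lambda_v$ that meet have the same stencil, and so coincide. Each splits into cosets of the lattice generated by two independent vectors of $\supp\mu_v$. $\square$

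\subsection{Proofs of the lemmas}\label{lemmas}

\emph{Proof of Lemma \ref{sobolev}.} Let $\Pi_v$ be the orthogonal projection onto $T_vS$. By consistency, $L\xx$ is bounded and $h^{-2}\sum_w\ell_{vw}(w-v)(w-v)^T=2\Pi_v+o(1)$ uniformly. For smooth $F$ on $\R^n$, Taylor's formula then gives
$$LF(v)=\operatorname{tr}(\Pi_v\nabla^2F(v))+O(|\nabla F(v)|)+o(1)|\nabla^2F(v)|+O\Big(h\sup_{B(v,rh)}|\nabla^3F|\Big).$$
Fix a vertex $v_0$ and take $F=\sigma^\alpha$, where $\sigma(y)=(R^2h^2+|y-v_0|^2)^{1/2}$ and $R\ge2r$. The main term is
$$\alpha\sigma^{\alpha-2}\big(2-(2-\alpha)|\Pi_v(v-v_0)|^2/\sigma^2\big)\ge\alpha^2\sigma^{\alpha-2}.$$
The error terms are $\sigma^{\alpha-2}(O(\sigma)+o(1)+O(1/R))$. For a large fixed $R$ we get $LF\ge\frac12\alpha^2\sigma^{\alpha-2}$ on $B(v_0,\lambda)$.

Let $f$ be $F$ times a smooth cutoff at scale $\lambda$ that equals $1$ on $B(v_0,\lambda)$ and vanishes outside $B(v_0,2\lambda)$. Then $Lf\ge0$ on $B(v_0,\lambda/2)$, with $Lf(v_0)\gtrsim h^{\alpha-2}$, and $|Lf|\lesssim\lambda^{-2}$ elsewhere. Also $\|f\|_2\lesssim\lambda$. Since $a\ge0$ and $L$ is self-adjoint,
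$$h^\alpha a(v_0)\lesssim|\langle a,Lf\rangle|+\lambda^{-2}\|a\|_1\lesssim\lambda\|La\|_2+\lambda^{-2}\|a\|_1.\qquad\square$$

\medskip\noindent
\emph{Proof of Lemma \ref{tame}.} Whenever $\rho^{(j)}(b)\ne0$ and $j<N$, a Vandermonde system provides coefficients with
\begin{equation}\label{vander}
\sum_{i=0}^{N-1}c_i\,\rho(b+iz)=z^j+O(|z|^N)\qquad(z\to0).
\end{equation}
As $\rho$ is not affine, this applies to $j=1,2$, and products follow by polarization. Taking $N$ large in (\ref{vander}) and using $\|Lu\|_\infty\lesssim h^{-2}\|u\|_\infty$, we obtain:
\begin{quote}
$(**)$ Suppose that a network outputs $\zeta$ and $\zeta'$ up to $O(h^{M+2})$, where $M\geq0$, and that $\|\zeta\|_\infty+\|\zeta'\|_\infty\lesssim h^\delta$ with $\delta>0$. Then a network with one more layer outputs $\zeta$, $\zeta\zeta'$, $L\zeta$ and $L(\zeta\zeta')$ up to $O(h^M)$.
\end{quote}
The affine maps $b+iz$ are absorbed in the preceding layer, so the parameters do not depend on $h$.

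Call $u$ \emph{computable in $k$ layers} if there is an integer $p\ge1$ with the following property. For all $\gamma,M>0$, some network with $k$ layers satisfies $\|\Phi_h(t\xx)-t^pu\|_\infty=O(h^M)$ uniformly for $0\le t\le h^\gamma$. We show by induction on $k\le K-1$ that the members of $\Pc_k$ are tame and computable in $k$ layers. This is clear for $k=1$.

Assume it for some $k\le K-2$. Tameness gives $\|t^pu\|_\infty\lesssim h^{\gamma/2}$ for $u\in\Pc_k$. Running networks in parallel and applying $(**)$, we see that the members of $\Pc_{k+1}$ are computable in $k+1$ layers. Products of tame functions are tame, so it remains to treat $g=Lu$. Let $p$ be its exponent and put $\delta=p\gamma$, where $\gamma$ is so small that $\delta<1/4$. If the scheme is stable, taking $t=h^\gamma$ gives $\|g\|_\infty\lesssim h^{-\delta}$, as required.

Under (\ref{bdd}), the same choice gives only $\|g\|_2\lesssim h^{-\delta}$. Let $G=\|g\|_\infty$, which we may assume is at least $1$, and take $t^p=h^\delta/G$. Then $\|t^pg\|_\infty=h^\delta$. By $(**)$, a network with $k+2$ layers outputs $t^{2p}L(g^2)+O(1)$. Hence $\|L(g^2)\|_2\lesssim G^2h^{-2\delta}$. Lemma \ref{sobolev}, with $\alpha=\delta$ and $\lambda=h^{4\delta}$, gives
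$$G^2\lesssim h^{-11\delta}+h^\delta G^2.$$
So $G\lesssim h^{-6\delta}$, and $\delta$ is arbitrarily small. $\square$

\medskip\noindent
\emph{Proof of Lemma \ref{isolate}.} Let $m\in[6r,6r+2]$ be odd, and let $C_m$ be the Chebyshev polynomial of degree $m$. Put $f(t)=\pm2r\,C_m(t/2r)/(mt)$, with the sign that makes $f(0)=1$. Since $f$ is an even polynomial, $q(y)=f(|y|)^3$ is a polynomial of degree at most $18r+3$. It satisfies $|q(y)|\le|y|^{-3}/27$ for $0<|y|\le2r$.

A point of a $1$-separated set has at most $4t^2+4t$ other points within distance $t$. The sum of their inverse cubed distances is therefore at most $\int_1^\infty3t^{-4}(4t^2+4t)\,dt=18$. So the matrix $(q(y-y'))$ is strictly diagonally dominant on every $1$-separated subset of the disc. On such a set, any data can be interpolated in degree $18r+3$.

At most $18$ points of $Y\setminus\{y_0\}$ are at distance less than $1$ from $y_0$, and we remove them with affine factors. What remains of each of the two sets is $1$-separated after adding $y_0$, and is removed by one interpolant. The product has degree at most $36r+24\le60r$. $\square$

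\section{Theorem \ref{topo}}

We attach to each crystal a frame of its plane, and show that the frame is unique up to a finite set of matrices. These matrices become the transition functions of a flat bundle.

\subsection{The frame of a crystal}

Let $X=\bigsqcup_{i\le q}(z_i+\Lambda_i)$ be an $r$-crystal. Orient its plane, and choose for each $\Lambda_i$ a positive basis of vectors of length at most $2r$. Let $\xi_i,\eta_i$ be the dual basis. By separation the covolumes are at least $\pi/4$, so all these bases lie in a compact set of bases. The density of the $i$-th coset is $\det(\xi_i,\eta_i)$.

We claim that for $i\ne j$ there is a relation
\begin{equation}\label{relation}
a\xi_i+b\eta_i=c\,\xi_j+d\,\eta_j\ne0,\qquad a,b,c,d\in\Z\cap[-2r,2r].
\end{equation}
Let $G$ be the closure of $\Lambda_i+\Lambda_j$. By separation, $z_i-z_j$ is at distance at least $1$ from $G$. So $G$ is either a family of equally spaced parallel lines or a lattice. In the first case the spacing $t$ is at least $2$. In the second, let $u$ be a shortest nonzero vector of $G$. Then $G$ lies on lines parallel to $u$ with spacing $t\ge\sqrt3|u|/2$, and its covering radius is at most $\frac12(t^2+|u|^2)^{1/2}<t$. So again $t\ge1$. The normal vector of length $1/t$ has integer inner products with $\Lambda_i$ and $\Lambda_j$. Expanding it in the two dual bases gives (\ref{relation}).

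A \emph{presentation} of $X$ consists of an orientation, a decomposition into cosets, bases as above, and one relation (\ref{relation}) for each pair $i<j$. Its \emph{type} $\tau$ records $q$ and the integers in the relations. There are finitely many types.

Let $H_\tau$ be the rational vector space generated by symbols $\bar\xi_i,\bar\eta_i$, subject to the chosen relations. The $\Q$-linear map $\ev$ sends each symbol to the corresponding vector. Put
$$\Omega=\sum_i\bar\xi_i\wedge\bar\eta_i\in\textstyle\bigwedge^2H_\tau.$$
For each pair $i<j$, the four symbols $\bar\xi_i,\bar\eta_i,\bar\xi_j,\bar\eta_j$ are linearly dependent. Hence $\Omega\wedge\Omega=0$. By the Pl\"ucker criterion, $\Omega=\alpha\wedge\beta$ for some $\alpha,\beta\in H_\tau$, which we fix once for each type.

The \emph{frame} of the presentation is the linear map $A$ from $\R^2$ to the plane with columns $\ev\alpha$ and $\ev\beta$. Its determinant is $\sum_i\det(\xi_i,\eta_i)\ge1/(4r^2)$. Thus $A$ and $A^{-1}$ are bounded in terms of $r$. For a fixed type, $A$ depends continuously on the bases. It does not change when $X$ is translated.

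\begin{lemma}\label{finite}
There is a finite set $\mathcal F\subset GL_2(\Q)$, depending only on $r$, such that the frames of any two presentations of the same $r$-crystal satisfy $A'=Ag$ with $g\in\mathcal F$.
\end{lemma}

\subsection{The flat connection}

Fix a metric for the local convergence of closed subsets of $\R^n$. By hypothesis and compactness, the distance from $(V_h-p)/h$ to the set of $r$-crystals in $T_pS$ tends to $0$ uniformly in $p$. For each $h$ and $p$, choose such a nearby crystal and a presentation of it. Let $A_p:\R^2\to T_pS\subset\R^n$ be the frame. We claim that
\begin{equation}\label{near}
\sup_{|p-p'|\le2h}\ \min_{g\in\mathcal F}\|A_{p'}-A_p\,g\|\to0.
\end{equation}
Otherwise, take a sequence of violating pairs. Pass to a subsequence along which the two types are constant and the following converge: $p$, $(p'-p)/h$, the orientations, the bases, and the offsets $z_i$, which can be chosen bounded. Distinct cosets stay at distance at least $1$, and the relations persist. The limits are therefore presentations of a blow-up $X$ and of a translate of $X$. This contradicts Lemma \ref{finite}.

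Let $g_{pp'}$ be a minimizer in (\ref{near}). For three points pairwise within $2h$, we get $g_{pp'}g_{p'p''}-g_{pp''}=o(1)$ uniformly. This matrix lies in a finite set independent of $h$. For small $h$ it follows that
$$g_{pp'}\,g_{p'p''}=g_{pp''}.$$
Cover $S$ by finitely many open sets $U_p=S\cap B(p,h)$. The constant cocycle $(g_{pp'})$ defines a flat plane bundle $E$, whose vectors have coordinates related by $c_p=g_{pp'}c_{p'}$. With a partition of unity $(\psi_p)$, map a vector of $E$ over $y$ to
$$\sum_p\psi_p(y)\,\Pi_yA_pc_p\in T_yS.$$
Over $U_p$ this equals $A_pc_p+o(1)|c_p|$. So for small $h$ it is an isomorphism $E\cong TS$, and $TS$ is flat.

Passing to the orientation cover, we may assume that $S$ is oriented, of genus $\mathfrak g$. A flat bundle on the sphere is trivial, so $\mathfrak g\ge1$. Milnor's inequality \cite{milnor} states that the Euler number of a flat oriented plane bundle over such a surface is at most $\mathfrak g-1$ in absolute value. Hence $2\mathfrak g-2\le\mathfrak g-1$, and $\mathfrak g=1$. $\square$

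\subsection{Proof of Lemma \ref{finite}}

Let $X_i=z_i+\Lambda_i$ and $X_j'=z'_j+\Lambda'_j$ be the cosets of the two presentations. A nonempty intersection $X_i\cap X'_j$ is a coset of $\Lambda_i\cap\Lambda'_j$. Say that $(i,j)$ \emph{overlaps} if this intersection has positive density. In that case let $n_{ij}$ and $n'_{ij}$ be the indices of $\Lambda_i\cap\Lambda'_j$ in $\Lambda_i$ and in $\Lambda'_j$. Comparing densities gives
\begin{equation}\label{egypt}
\sum_j\frac1{n_{ij}}=1,\qquad\sum_i\frac1{n'_{ij}}=1,
\end{equation}
with sums over overlapping pairs. There are only finitely many ways to write $1$ as a sum of at most $(4r+1)^2$ unit fractions. So all the indices are bounded in terms of $r$.

For an overlapping pair, write $(\xi'_j,\eta'_j)=(\xi_i,\eta_i)M_{ij}$. The entries of $M_{ij}$ are bounded. They lie in $n_{ij}^{-1}\Z$, because $n_{ij}\Lambda_i\subset\Lambda'_j$. So $M_{ij}$ ranges over a finite set. Comparing densities again, $\det M_{ij}=\epsilon\,n'_{ij}/n_{ij}$, where $\epsilon=\pm1$ compares the two orientations.

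Let $H$ be the quotient of $H_\tau\oplus H_{\tau'}$ by the relations $(\bar\xi'_j,\bar\eta'_j)=(\bar\xi_i,\bar\eta_i)M_{ij}$. In $\bigwedge^2H$ we have
$$\frac{\bar\xi'_j\wedge\bar\eta'_j}{n'_{ij}}=\epsilon\,\frac{\bar\xi_i\wedge\bar\eta_i}{n_{ij}}.$$
Summing over overlapping pairs and using (\ref{egypt}) gives $\alpha'\wedge\beta'=\epsilon\,\alpha\wedge\beta$. The map $\ev$ descends to $H$, so $\alpha$ and $\beta$ remain independent there. Hence $(\alpha',\beta')=(\alpha,\beta)g$ in $H$ for a unique $g\in GL_2(\Q)$, and $A'=Ag$. This $g$ is determined by $\tau$, $\tau'$, the set of overlapping pairs and the matrices $M_{ij}$. These data range over a finite set. $\square$

\section{Theorem \ref{main}}\label{appmain}

The obstructions for symmetric, elliptic and positive schemes follow from Theorems \ref{cryst} and \ref{topo}. It remains to treat Dirac schemes, and to construct stable schemes when $\chi(S)=0$.

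\subsection{The obstruction for Dirac schemes}

Consider a Dirac scheme of radius $r$ that is stable at an integer depth $K\ge1$. On real functions put $L=-\operatorname{Re}D_h^*D_h$. Since $D_h1=0$, this is a symmetric scheme of radius $2r$, with weights $\omega_{vw}=-\sum_{f\in F_h}m_f\operatorname{Re}(\overline{D_{fv}}D_{fw})$.

\emph{The members of $\Pc_K$ are tame.} We repeat the induction of Lemma \ref{tame} with Dirac layers. Copies and products are formed through the matrices $B_k$, as before. Let $u$ be tame and computable in $k<K$ layers. By (\ref{vander}), $\tilde z^{k+1}$ can be made equal to $t^pD_hu$ up to any power of $h$. Stability shows that $D_hu$ is tame. We can then apply (\ref{vander}) to its four components, and make $z^{k+1}$ equal to $t^pLu$ up to any power of $h$. Stability shows that $Lu$ is tame.

\emph{The scheme $L$ is consistent.} Fix a smooth $f$. For a function $\varphi:\R\to\R$ acting componentwise, put
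$$E_{h,v}(\varphi)=D_h^*\varphi(D_hf)(v)-D^*\varphi(Df)(v).$$
By stability, $D_hf$ is bounded, and $E_{h,v}(\varphi)\to0$ uniformly in $v$ for each $\varphi$ in the span $\mathcal R$ of the functions $z\mapsto\rho(b+cz)$. We need the same for $\varphi=\mathrm{id}$. If $\rho$ is a polynomial, then $\mathrm{id}\in\mathcal R$ by (\ref{vander}).

Otherwise, note that $E_{h,v}(\varphi)$ depends only on the values of $\varphi$ at no more than $4s$ nodes, and on its values and first derivatives at $4$ further nodes. These are at most $N=4s+8$ Hermite data in a fixed bounded interval $I$. Choose $b$ such that $\rho^{(j)}(b)\ne0$ for all $j<N$. This is possible because these derivatives have finitely many zeros on an interval where $\rho^{(N)}\ne0$. Replacing $z$ by $\varepsilon z$ in (\ref{vander}) and dividing by $\varepsilon^j$ gives $\varphi_j\in\mathcal R$ as close as we like to $z^j$ in $C^N(I)$, for $j<N$.

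The matrix of divided differences $\varphi_j[z_0,\dots,z_i]$ is then close to a bounded unitriangular matrix, uniformly over nodes in $I$ with repetitions allowed. So some combination $\sum_ja_j\varphi_j$ with uniformly bounded coefficients has the same Hermite data as $\mathrm{id}$. It follows that $E_{h,v}(\mathrm{id})=\sum_ja_jE_{h,v}(\varphi_j)\to0$ uniformly.

The proof of Theorem \ref{cryst}(a) used only symmetry, consistency and tameness. For $K\ge Cr^9$, all blow-ups are thus $2r$-crystals, and Theorem \ref{topo} gives $\chi(S)=0$. $\square$

\subsection{The construction when $\chi(S)=0$}

Suppose that $L_h$ is the restriction to $V_h$ of an operator $\tilde L_h$ on smooth functions such that
\begin{equation}\label{smoothop}
\|\tilde L_hf-\Delta f\|_{C^k}\lesssim h\|f\|_{C^{k+3}}\quad\text{for every }k.
\end{equation}
By induction over the layers, all features of the network built from $\tilde L_h$ then converge in every $C^k$, uniformly on bounded sets of inputs. So the scheme is stable at every depth.

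By uniformization, $S=\R^2/\Gamma$ with a metric $e^{2\phi}|dy|^2$, where $\Gamma$ is a group of Euclidean isometries. For a torus, $\Gamma$ is a lattice $\Lambda$. Triangulate $\Lambda$ by copies of a non-obtuse triangle, and let $\mathcal N$ consist of its six edge vectors. For $e\in\mathcal N$, let $c_e\ge0$ be the cotangent of the opposite angle divided by the covolume. For a Klein bottle, $\Gamma$ is generated by maps $(y_1,y_2)\mapsto(y_1+a,-y_2)$ and $(y_1,y_2)\mapsto(y_1,y_2+b)$. Take $\Lambda=a\Z\times b\Z$, $\mathcal N=\{(\pm a,0),(0,\pm b)\}$ and $c_e=|e|^{-2}$.

In both cases $c_e=c_{-e}$ and $\sum_ec_e\,ee^T=2I$. For a large integer $N$, take $V_h=(N^{-1}\Lambda)/\Gamma$ with $h$ a small multiple of $1/N$, and set
$$m_v=N^{-2}e^{2\phi(v)},\qquad\tilde L_hf(y)=N^2e^{-2\phi(y)}\sum_{e\in\mathcal N}c_e\,(f(y+e/N)-f(y)).$$
This operator commutes with $\Gamma$, is symmetric and positive, and satisfies (\ref{smoothop}) by Taylor's formula.

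If $S\subset\R^3$, then $S$ is a torus. Write $D=q_1\partial_1+q_2\partial_2$ along a basis of $\Lambda$. Take $F_h=V_h$ with the same masses, and replace $\partial_i$ by the centered difference $\delta_i$. The adjoint is $y\mapsto-e^{-2\phi}\sum_i\delta_i(e^{2\phi}\bar q_iy)$. Both operators satisfy the analogue of (\ref{smoothop}), so this Dirac scheme is stable at every depth. $\square$

\section{Theorem \ref{exist}}

\subsection{Proof of (a)}

Put $p=2K+1$. We construct an elliptic scheme of radius $C\kappa p$ with
\begin{equation}\label{order}
\|Lf-\Delta f\|_\infty\lesssim h^{p-2}\|f\|_{C^{2p+2}}.
\end{equation}
The errors $\varepsilon_k$ in $z^k$ then satisfy $\varepsilon_1\lesssim h^{p-2}$ and $\varepsilon_{k+1}\lesssim h^{-2}\varepsilon_k+h^{p-2}$, so $\varepsilon_K\lesssim h$. Implicit constants may depend on $p$ and $\kappa$, and only the radius needs to be tracked. The \emph{chart} at a point is the orthogonal projection onto its tangent plane.

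\emph{Polynomial fitting.} Let $P$ be a nonzero polynomial of degree less than $p$ in the chart at $v$. Put $\varrho=25\kappa ph$, and let $M$ be the maximum of $|P|$ on the disc of radius $\varrho/2$. Chebyshev's growth bound gives $|P|\le4^pM$ on the disc of radius $\varrho$. On this disc, let $F(y)=P(y)(1-|y|^2/\varrho^2)^p$ attain its maximum modulus $\|F\|$ at $y_0$. Since $\|F\|\ge(3/4)^pM$, we have $1-|y_0|^2/\varrho^2\ge3/16$, so $|y_0|\le0.91\varrho$.

Bernstein's inequality along chords gives
$$|\nabla F(y)|\le3p\|F\|(\varrho^2-|y|^2)^{-1/2}\le10p\|F\|/\varrho\qquad(|y|\le0.95\varrho).$$
Some vertex projects to within $\kappa h\le0.04\varrho$ of $y_0$, and there $|P|\ge0.6\,(3/4)^pM$. So least-squares fitting in degree less than $p$ on $V_h\cap B(v,26\kappa ph)$ is uniformly bounded. Let $P_vu$ be the fit of $u$, shifted by a constant so that $P_vu(v)=u(v)$.

Take a partition of unity $(\psi_v)$ with $\psi_v=1$ on $B(v,h/4)$, $\supp\psi_v\subset B(v,2\kappa h)$ and $|\nabla^k\psi_v|\lesssim h^{-k}$. Put $Ru=\sum_v\psi_vP_vu$. Then $Ru=u$ on $V_h$, $R1=1$, and $R\delta_v$ is supported in $B(v,28\kappa ph)$. For $k\ge1$, $h^k|\nabla^kRu|$ is bounded by a constant times the oscillation of $u$ within distance $O(h)$. Since $P_v$ reproduces polynomials,
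\begin{equation}\label{recon}
|\nabla^k(Rf-f)|\lesssim h^{p-k}\|f\|_{C^{2p+2}}\qquad(0\le k\le2p+2).
\end{equation}

\emph{Masses.} Fix a large $\Theta$ and a maximal $\Theta h$-separated subset $\{o_j\}$ of $V_h$. Split $V_h$ into clusters $V^j$ according to the nearest $o_j$. Let $a_v\asymp h^2$ be the area of the Voronoi cell of $v$, and let $S_j$ be the union of the cells of $V^j$. For a polynomial $P$ of degree less than $2p$ in the chart at $o_j$, let $\|P\|$ be its maximum modulus on the disc of radius $2\Theta h$. Riemann sums and the equivalence of norms give
$$\Big|\sum_{V^j}a_vP(v)-\int_{S_j}P\Big|\lesssim\Theta^{-1}(\Theta h)^2\|P\|,\qquad\sum_{V^j}a_vP(v)^2\gtrsim(\Theta h)^2\|P\|^2,$$
with constants independent of $\Theta$. Hence there is a polynomial $Q_j$ with $\|Q_j\|\lesssim1/\Theta$ such that, for $m_v=a_v(1+Q_j(v))$, the functional
$$E_j(F)=\sum_{V^j}m_vF(v)-\int_{S_j}F$$
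vanishes in degree less than $2p$. Fix $\Theta$ so that $m_v\asymp h^2$. By Taylor's formula with integral remainder,
$$E_j(F)=\sum_{|\gamma|=2p}\int\partial^\gamma F\,d\nu_{j\gamma},$$
where the measures $\nu_{j\gamma}$ have total variation $O(h^{2p+2})$ and are supported within $O(h)$ of $o_j$.

\emph{The operator.} Expand $\sum_jE_j(g\Delta f)$ by the Leibniz rule, and keep the terms with at least $p$ derivatives on $g$. With sums over $j$, $|\gamma|=2p$ and $\beta\le\gamma$ with $|\beta|\ge p$, put
$$B(g,f)=\sum\binom\gamma\beta\int\partial^\beta g\,\partial^{\gamma-\beta}\Delta f\,d\nu_{j\gamma},\qquad Z(g,f)=\sum h^{2|\beta|-2p-2}\int\partial^\beta g\,\partial^\beta f\,d|\nu_{j\gamma}|.$$
For a constant $\sigma>0$, define
$$q(g,f)=-\int_S\nabla g\cdot\nabla f+B(g,f)+B(f,g)-\sigma Z(g,f),\qquad\omega_{vw}=q(R\delta_v,R\delta_w).$$
The form $q$ is symmetric, vanishes on functions with disjoint supports, and satisfies $q(g,1)=0$. Counting powers of $h$ gives $\omega_{vw}=O(1)$. We thus have a symmetric scheme of radius $56\kappa p$, and $m_vLu(v)=q(R\delta_v,Ru)$.

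Let $g=R\delta_v$ and $\|f\|_{C^{2p+2}}\le1$. By (\ref{recon}), $q(g,Rf-f)=O(h^p)$. The terms $B(f,g)$ and $Z(g,f)$ are also $O(h^p)$, and so are the Leibniz terms omitted from $B(g,f)$. Therefore
$$m_vLf(v)=\int_Sg\Delta f+\sum_jE_j(g\Delta f)+O(h^p)=m_v\Delta f(v)+O(h^p),$$
which is (\ref{order}).

\emph{Ellipticity.} Let $g=Ru$. On $B(v,h/4)$, $g$ is a polynomial with value $u(v)$ at $v$. So $u(v)$ differs from the mean of $g$ on this ball by $O(\|\nabla g\|_{L^2(B(v,h/4))})$. The Poincar\'e inequality then gives $\int|\nabla g|^2\ge c_1\Gc(u)$. The Cauchy--Schwarz inequality and the oscillation bound on $Ru$ give $|B(g,g)|\le c_2Z(g,g)^{1/2}\Gc(u)^{1/2}$. For $\sigma\ge2c_2^2/c_1$ we obtain $\Ec(u)=-q(g,g)\ge c_1\Gc(u)/2$. $\square$

\subsection{Proof of (b)}

Fix a smooth triangulation of $S$. In each triangle, take as vertices the points whose barycentric coordinates $\lambda_1,\lambda_2,\lambda_3$ are positive multiples of $1/N$. This is a mesh family with $h\asymp1/N$, and we set $m_v=h^2$.

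The three sets $\{\lambda_i>1/4\}$ cover the closed triangle. On the $i$-th set, write $\Delta$ in the other two barycentric coordinates, and replace each derivative by a forward difference of step $1/N$. Blend the three operators with a smooth partition of unity. For $N>8$, the result evaluates a function only inside the triangle, and at a vertex it uses only vertices. It annihilates constants and satisfies (\ref{smoothop}) on the closed triangle. The induction of Appendix \ref{appmain} applies to each triangle separately. $\square$

\section{Proof of Corollary \ref{fragile}}

Blow up at the deleted vertices. If both families carried such schemes, then by Theorem \ref{cryst} both $X$ and $X\setminus\{0\}$ would be crystals. Let $\Lambda$ be the coset of $X$ through $0$. Then $\Lambda\setminus\{0\}$ would be a finite union of cosets of subgroups of $\Lambda$. The cosets of finite index avoid $0$, so they all avoid $N\Lambda$ for some $N\geq1$. The remaining cosets lie on finitely many lines, which cannot cover $N\Lambda\setminus\{0\}$. $\square$

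\end{document}
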